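# Uniqueness of the mediation formula under equivalence of variables and multiple robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mediation formula takes the same value on equivalent sets of intermediate variables and covariates, and it can be estimated when only some of the working models are correct. This paper shows that each of these properties characterizes the formula. First, we give a necessary and sufficient condition for the equivalence of two sets, and prove that a measure which respects equivalence must be a function of mediation formulas. Next, for any number of ordered blocks of variables, we determine all functionals that have a multiply robust estimator based on propensity scores and response models. They are exactly the weakly continuous functions of the integrand of the mediation formula. No smoothness of the functional and no form of the estimator is assumed. For one block, we also characterize rate double robustness. Finally, we determine the measures for which the more accurate of two equivalent sets can be recognized from conditional independence alone.

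## 1. Introduction

Mediation analysis divides the effect of a treatment on a response into parts that do and do not pass through intermediate variables. An analyst must choose a measure of these effects, a set of variables to observe, and working models with which to estimate the measure. The last two choices are seldom certain, so a measure that is insensitive to them is valuable. The mediation formula of Pearl [11] is insensitive to both. It is natural to ask which other measures are.

Concerning the choice of variables, Pearl and Paz [12] and Kuroki [7] gave conditional independence relations under which two sets yield the same total effect, or the same direct and indirect effects. Kuroki observed that equivalence can also arise from a tuning of parameters, and left open both a necessary and sufficient condition and the treatment of measures based on odds ratios. He further found that adding a predictor of the response may increase the variance of estimated natural effects. This cannot happen for the average total effect (Henckel et al. [4], Rotnitzky and Smucler [17]). Okubo [10] showed that, among treatment effects with smooth propensity weights, only constant weights avoid the phenomenon.

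Concerning the working models, doubly robust estimators go back to Robins et al. [16]. Multiply robust estimators for mediation were given by Tchetgen Tchetgen and Shpitser [21] and Zhou [23]. The question of which parameters have such estimators was raised by Robins and Rotnitzky [15]. Robins et al. [13] and Rotnitzky et al. [18] described large classes that do, and the latter authors stated the characterization of all parameters with rate doubly robust estimators as an open question. Ying [22] gave conditions for a specified estimating function to be doubly robust. Balakrishnan et al. [1] and Jin and Syrgkanis [6] obtained lower bounds valid for all estimators, for certain quadratic and bilinear functionals and for linear functionals of a generalized regression. These results restrict either the parameter or the estimator.

The aim of this paper is to remove both restrictions in the nonparametric model for treatment and mediation effects with positive bounded densities. The main result is Theorem 3. It states that an arbitrary functional has a multiply robust estimator if and only if it is a weakly continuous function of the integrand of the mediation formula. In that case, the minimax rate for known propensity scores is attainable as well. Theorem 4 answers the question of [18] for the propensity score and the response model, when one of the two is uniformly close to the truth. For measures that do not refer to the numerical labels of the variables, both theorems leave only functions of a finite table of mediation formulas.

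The key construction comes from the equivalence problem: every set of variables is equivalent to a noisy copy of the treatment. To prove Theorem 3, we hide this copy in a remote digit of a continuous variable. The use of fine oscillations follows Robins and Ritov [14] and resembles compensated compactness (Tartar [20]). The link between uniform consistency and continuity is due to Le Cam and Schwartz [8].

Section 2 fixes the notation. Section 3 treats equivalence, Section 4 robustness, and Section 5 variable selection. Section 6 concludes, and the longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Let $X$ be a treatment with domain $D_X=\{0,\dots,k-1\}$, $k\ge2$, and let $Y$ be a response with finite domain $D_Y$. The other observed variables form ordered blocks $T_1,\dots,T_m$. Put $T_{m+1}=Y$ and $H_j=(T_1,\dots,T_j)$. Integrals over discrete variables are sums.

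We identify a distribution $P$ with its density, and write $p_j(h_j,x)$ for the density of $(H_j,X)$. With $f_1=p_1$ and $f_j=p_j/p_{j-1}$ for $j\ge2$,
$$P=\prod_{j=1}^{m+1}f_j(t_j;x,h_{j-1}).$$
A *measure* is any real function $\Psi$ of $P$.

For small $\varepsilon>0$, we use the matrix
$$N(w,x)=(1-k\varepsilon)1\{w=x\}+\varepsilon\qquad(w,x\in D_X).$$
Both $N$ and $N^{-1}$ are symmetric with unit row sums, and $N^{-1}$ tends to the identity as $\varepsilon\to0$.

### 2.2. Direct and indirect effects

Allow each factor of $P$ to have its own treatment value. For $a=(a_1,\dots,a_{m+1})$, define the *mediation density* and the *mediation table* by
$$g_P(a,t)=\prod_{j=1}^{m+1}f_j(t_j;a_j,h_{j-1}),\qquad \theta_P(a,y)=\int g_P(a,t)\,dh_m. \tag{1}$$
These are instances of the edge g-formula (Shpitser and Tchetgen Tchetgen [19]). For $m=1$,
$$\theta_P(x',x,y)=\sum_t\operatorname{pr}(y|x,t)\operatorname{pr}(t,x').$$
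After division by $\operatorname{pr}(x')$, this is the quantity from which natural direct and indirect effects are formed in a randomized experiment [7]. If $T_1$ consists of confounders, the same table gives the total effects in the treated, the untreated and the whole population. For $m=2$, with covariates $T_1$ and intermediate variables $T_2$, the sum of $\theta_P$ over $a_1$ is Pearl's formula.

Causal assumptions are needed for these interpretations, but not for the results below.

Let $\Theta$ be the set of positive arrays $\theta(a,y)$ such that $\sum_y\theta(a,y)$ depends only on $a_1$ and is a probability vector. It contains the table of every positive distribution.

## 3. Equivalence between variables

### 3.1. Motivation and definition

In this section $m=1$ and all variables are finite. We compare candidate sets $T$ and $U$, each having a positive joint distribution with $(X,Y)$, and call them *equivalent* if their tables $\theta_T$ and $\theta_U$ agree. Write $T\rightsquigarrow U$ if
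$$X\perp\!\!\!\perp U\mid T\quad\text{and}\quad Y\perp\!\!\!\perp T\mid(X,U). \tag{2}$$
This is the sufficient condition of [7, 12]. Under (2), both tables equal $\sum_{t,u}\operatorname{pr}(t,u)\operatorname{pr}(x'|t)\operatorname{pr}(y|x,u)$.

Condition (2) is not necessary. However, it becomes necessary when one unobserved variable is allowed.

### 3.2. Necessary and sufficient conditions

**Theorem 1.** *Let $(T,U,X,Y)$ have a positive distribution. Then $T$ and $U$ are equivalent if and only if this distribution extends to a positive distribution of $(W,T,U,X,Y)$, with $W\in D_X$, such that $W\rightsquigarrow T$ and $W\rightsquigarrow U$.*

**Proof.** Sufficiency follows from (2). For necessity, put
$$R_T(t,w)=\sum_{x'}N^{-1}(w,x')\operatorname{pr}(t,x'),$$
which is positive for small $\varepsilon$, and let
$$Q_T(w,t,x,y)=R_T(t,w)N(w,x)\operatorname{pr}(y|x,t).$$
Summation over $w$ returns $\operatorname{pr}(t,x,y)$, and the factorization gives $W\rightsquigarrow T$. Summation over $t$ gives
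$$q(w,x,y)=N(w,x)\sum_{x'}N^{-1}(w,x')\theta_T(x',x,y). \tag{3}$$
Define $Q_U$ in the same way. By equivalence, it has the same margin $q$.

For $w\ne x$, assign to $(w,t,u,x,y)$ the probability $Q_TQ_U/q$, which is at most $Q_T=O(\varepsilon)$. Assign the remainder of $\operatorname{pr}(t,u,x,y)$ to $w=x$. For small $\varepsilon$, all these probabilities are positive. The margins are $Q_T$ and $Q_U$ for $w\neq x$, and hence for $w=x$ by subtraction. ∎

Kuroki [7] also considered equivalence for a single pair $x\neq x'$. This reduces to Theorem 1: restrict to $X\in\{x,x'\}$, and replace $Y$ by an independent uniform variable when $X=x'$.

**Theorem 2.** *Let $\Psi$ be defined on all positive finite distributions of $(T,X,Y)$. It takes the same value for $T$ and $U$ whenever $T\rightsquigarrow U$ if and only if it is a function of the mediation table.*

**Proof.** Sufficiency follows from (2). Conversely, given two distributions with the same table, construct $Q_T$ and $Q_U$ with a common $\varepsilon$. Invariance shows that both values of $\Psi$ equal its value at (3). ∎

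Thus odds ratios formed from the mediation table respect (2). No other summary of the odds ratios within strata does, however it is weighted.

## 4. Robust measures

### 4.1. Motivation and definition

An estimator that relies on a correct propensity score cannot detect a sufficiently irregular predictor of the response. Likewise, one that relies on a correct response model cannot detect a sufficiently irregular predictor of the treatment. These two changes correspond to the two relations in (2), which suggests an analogue of Theorem 2.

Let each of $T_1,\dots,T_m$ range over $[0,1]$. This covers cubes of any dimension, by a measure-preserving change of variable. Densities, inner products and the norms $\|\cdot\|_q$ refer to Lebesgue and counting measure. Let
$$\mathcal M_\eta=\{P:\eta\le P\le1/\eta\}.$$
We assume only that $\Psi$ is defined and bounded on each $\mathcal M_\eta$. We write $\|\cdot\|_P$ for the root mean square under independent sampling from $P$.

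For $j=1,\dots,m$, the *propensity score* and the *response model* of block $j$ are
$$e_j(x|h_j)=\operatorname{pr}(x|h_j),\qquad \Gamma_j=\prod_{i>j}f_i(t_i;a_i,h_{i-1}).$$
For $m=1$, we write them as $e(x|t)$ and $\mu(y|x,t)$.

*Working models at level $\eta$* are functions $\tilde e_j,\tilde\Gamma_j$, each taken from some distribution in $\mathcal M_\eta$. They need not be compatible with each other. They are treated as fixed, as when one conditions on an independent training sample. We say that $P$ has *pattern $s$* $(s=0,\dots,m)$ if $e_j=\tilde e_j$ for $j\le s$ and $\Gamma_j=\tilde\Gamma_j$ for $j>s$. Put
$$R_n^s(\eta)=\sup_{\tilde e,\tilde\Gamma}\ \inf_{\hat\Psi}\ \sup_{P}\ \|\hat\Psi-\Psi(P)\|_P .$$
Here the working models are at level $\eta$, the estimator $\hat\Psi$ is any function of $n$ observations, and $P\in\mathcal M_\eta$ has pattern $s$. Thus $R^m_n$ is the minimax risk with known propensity scores.

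Define $R_n^{\rm all}(\eta)$ in the same way, with the last supremum over all $P\in\mathcal M_\eta$ such that, for each $j$, either $e_j=\tilde e_j$ or $\Gamma_j=\tilde\Gamma_j$.

**Definition 1.** The measure $\Psi$ is *multiply robust* if $R_n^{\rm all}(\eta)\to0$ for every $\eta$. For $m=1$, we call it *doubly robust*.

As in [1, 14], the uniformity is essential. Without it, one could ignore the working models and use a consistent density estimator.

### 4.2. Necessary and sufficient conditions for multiple robustness

Let $\mathcal G_\eta$ consist of the functions $g(a,t)$ with $\eta\le g\le1/\eta$ such that
$$\int g\,dt_{j+1}\cdots dt_{m+1}$$
does not depend on $a_{j+1},\dots,a_{m+1}$ for $j=1,\dots,m$, and is a probability density in $(a_1,t_1)$ for $j=1$. Put $\mathcal G=\bigcup_\eta\mathcal G_\eta$. The set $\mathcal G$ contains all the mediation densities, and its elements that do not depend on $h_m$ form $\Theta$.

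Each $\mathcal G_\eta$ is convex, and it is compact and metrizable in the weak topology of $L^2$. Weak convergence, written $\rightharpoonup$, is the same on this set as convergence of distribution functions.

**Theorem 3.** *The following are equivalent.*

(i) *$\Psi$ is multiply robust.*

(ii) *$R_n^s(\eta)\to0$ for every $\eta$ and each $s=0,\dots,m$.*

(iii) *$\Psi(P)=F(g_P)$ for a function $F$ on $\mathcal G$ that is weakly continuous on every $\mathcal G_\eta$.*

*In this case $F$ is unique. Moreover, for every $\eta$ there are $\eta'>0$ and an integer $C$, independent of $\Psi$, such that for all $n$,*
$$R_{Cn}^{\rm all}(\eta)\le2R_n^m(\eta'). \tag{4}$$

The main implication is from (ii) to (iii). Condition (ii) allows a different estimator for each of $m+1$ patterns, whereas (i) demands one estimator for all $2^m$ combinations of correct models.

Since $R_n^m\le R_n^{\rm all}$, inequality (4) gives a dichotomy. Either no multiply robust estimator exists, or robustness costs only constant factors and a change in the positivity level. This holds for nonregular rates as well as for $n^{-1/2}$. Note also that weak continuity underlies the qualitative robustness of Hampel [2]. Multiple robustness is the same continuity requirement, imposed on the mediation density.

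### 4.3. Rate double robustness

Let $m=1$.

**Definition 2.** The measure $\Psi$ is *rate doubly robust* if, for every $\eta$, there are $C,\delta_0>0$ with the following property. For every $n$ and all working models at level $\eta$, some estimator satisfies
$$\|\hat\Psi-\Psi(P)\|_P\le C\bigl(n^{-1/2}+\|e-\tilde e\|_2\|\mu-\tilde\mu\|_2\bigr) \tag{5}$$
for all $P\in\mathcal M_\eta$ with $\|e-\tilde e\|_\infty\|\mu-\tilde\mu\|_\infty\le\delta_0$.

The last condition holds as soon as one of the two working models is uniformly close to the truth.

**Theorem 4.** *$\Psi$ is rate doubly robust if and only if the following hold.*

(a) *$\Psi(P)=F(g_P)$ as in Theorem 3(iii).*

(b) *For every $\eta$ there is $C$ such that $|F(g)-F(g')|\le C\|g-g'\|_1$ whenever $g,g'\in\mathcal G_\eta$ agree on $\{a_1=a_2\}$.*

(c) *With a known propensity score, $\Psi$ is estimable at the parametric rate: $R_n^1(\eta)=O(n^{-1/2})$ for every $\eta$.*

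The restriction of $g_P$ to $\{a_1=a_2\}$ is $P$ itself. Thus (b) asks for bounded influence, in the sense of Hampel [3], of the counterfactual cells only.

For example, take $\Psi=E\{\phi(T)\mu(y|x,T)\}$ with $\phi\in L^2$ essentially unbounded. It satisfies (a) and (c), but not (b). It is therefore estimable at the rate $n^{-1/2}$ when either model is correct, yet it is not rate doubly robust.

### 4.4. Measures that do not depend on labels

Call $\Psi$ *label-free* if, for every positive integer $s$, it is unchanged when each $t_j$ $(j\le m)$ in the density is replaced by $st_j\bmod1$. This holds for any measure built from conditional probabilities and expectations without using the numerical values of the $T_j$.

**Corollary 1.** *Let $\Psi$ be label-free and let $m$ be arbitrary.*

(I) *$\Psi$ is multiply robust if and only if $\Psi(P)=F(\theta_P)$ with $F$ continuous on $\Theta$.*

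(II) *For every $\eta$, the error bound*
$$C_\eta\Bigl(n^{-1/2}+\sum_j\|e_j-\tilde e_j\|_2\|\Gamma_j-\tilde\Gamma_j\|_2\Bigr)$$
*is attainable on all of $\mathcal M_\eta$, for all $n$ and all working models at level $\eta$, if and only if $\Psi(P)=F(\theta_P)$ with $F$ locally Lipschitz.*

Rotnitzky et al. [18] noted that smooth transformations of their parameters remain rate doubly robust. For label-free measures in the present model, Corollary 1 shows that transformations of mediation formulas are the only examples.

To illustrate, let $X$ and $Y$ be binary, and let $P_0$ be uniform. Let $P_1$ have three strata with probabilities $(\frac14,\frac12,\frac14)$, in which
$$e(1|t)=(\tfrac14,\tfrac12,\tfrac34),\qquad \mu(1|1,t)=(\tfrac14,\tfrac34,\tfrac14),\qquad \mu(1|0,t)=\tfrac12.$$
Every entry of both mediation tables is $1/4$. Hence none of the measures in Table 1 is doubly robust.

**Table 1.** Measures that differ between two distributions with the same mediation table

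| Measure | $P_0$ | $P_1$ |
|---|---|---|
| Mantel–Haenszel odds ratio | $1$ | $15/13$ |
| Overlap-weighted risk difference | $0$ | $1/28$ |
| Variance of the conditional risk difference | $0$ | $1/16$ |
| Mean response under the best treatment rule | $1/2$ | $5/8$ |

## 5. Variable selection for discrete variables

### 5.1. Motivation

Return to the setting of Section 3, with $k=2$. By Theorem 2, the measures for which (2) guarantees a common target are the functions $F(\theta)$. Let $F$ be continuously differentiable, with
$$dF=\sum_{x',x,y} c_{x'x}(y)\,d\theta(x',x,y).$$
Each function $c_{x'x}$ is determined up to an additive constant, and $\equiv$ denotes equality up to such a constant.

Let $\operatorname{a.var}(T)$ be the asymptotic variance of $F(\hat\theta_T)$, computed from the observed frequencies under multinomial sampling. We say that the *regression rule* holds at $\theta$ if $\operatorname{a.var}(U)\le\operatorname{a.var}(T)$ whenever $T\rightsquigarrow U$ and the common table is $\theta$. This comparison is the basis of the optimal adjustment sets of [4, 17].

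### 5.2. Measures that obey the regression rule

**Theorem 5.** *The regression rule holds at $\theta$ if and only if one of the following holds there.*

(a) *$c_{01}\equiv c_{10}\equiv0$.*

(b) *For some $x$, with $x'=1-x$, we have $c_{xx'}\equiv c_{x'x'}\equiv0$ and $c_{xx}\equiv\kappa c_{x'x}$ with $\kappa\ge1/2$.*

(c) *$c_{0x}\equiv c_{1x}$ for $x=0,1$.*

*Otherwise, there are two distributions with table $\theta$, both Markov to the graph $Z\to X\to Y$, $Z\to Y\leftarrow V$, that order the variances for $\{Z\}$ and $\{Z,V\}$ strictly and in opposite ways.*

**Corollary 2.** *Let $F$ be real analytic. Suppose that it is not a function of $\operatorname{pr}(x,y)$ alone, nor of $\theta(\cdot,x,\cdot)$ for a single $x$. Then the regression rule holds throughout $\Theta$ if and only if $F$ is a function of $\operatorname{pr}(x)$ and the two distributions $\sum_t\operatorname{pr}(y|x,t)\operatorname{pr}(t)$.*

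**Proof.** Suppose that the rule holds everywhere. Weaken (b) to $c_{xx'}\equiv c_{x'x'}\equiv0$. The conditions then define finitely many analytic sets covering the connected set $\Theta$, so one of them holds identically.

Each condition says that $dF$ vanishes along the convex fibres of a linear map. That map is $\operatorname{pr}(x,y)$ for (a), the array $\theta(\cdot,x,\cdot)$ for (b), and the stated distributions for (c). The first two cases are excluded by assumption. The converse follows from (c). ∎

The failure found in [7] for natural effects is therefore the general case.

## 6. Discussion

### 6.1. Conclusion

Every set of variables is equivalent to a noisy copy of the treatment, whose joint distribution with $(X,Y)$ is a linear function of the mediation table. This fact accounts for equivalence by parameter tuning. It also forces every invariant measure to be a function of that table, and every multiply robust measure to be a weakly continuous function of the mediation density. For a label-free measure, two finite distributions suffice to rule out all robust estimators.

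### 6.2. Future work

Three limitations remain. First, the results concern working models for $e_j$ and $\Gamma_j$. Other parametrizations protect other parameters, such as the expected conditional covariance in [18]. Second, the proofs use densities bounded away from zero and infinity. Third, we have removed the uniform closeness in Definition 2 only for label-free measures. Without that proviso, the conditions of Theorem 4 remain necessary, but we have not shown them to be sufficient.

## Appendix

Estimators may be truncated, because $\Psi$ is bounded on each $\mathcal M_\eta$. We use two elementary facts.

**(F1)** For $H\in L^2$, the map $g\mapsto\langle H,g^{\otimes n}\rangle$ is uniformly weakly continuous on bounded sets. Indeed, $H$ can be approximated in norm by finite sums of products.

**(F2)** Let $d_j$ be the $l_j$-th digit of $t_j$ in a fixed base, and let $\phi$ be bounded. As $\min_jl_j\to\infty$, the function $\phi(d_1,\dots,d_m,t)$ converges weakly to the uniform average of $\phi(w,t)$ over $w$. When $\phi$ and the test function depend on finitely many digits of $t$, the two integrals are eventually equal. The general case follows by approximation in $L^2$.

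### Three lemmas

**Lemma 1.** *For every $\eta$ there is $\eta'>0$ with the following property. For each $l\in\mathbb N^m$, there are propensity scores $e^l=(e_1^l,\dots,e_m^l)$ and a linear operator $L_l$, with $\sup_l\|L_l\|<\infty$. For each $g\in\mathcal G_\eta$, there is $P^l\in\mathcal M_{\eta'}$ with propensity scores $e^l$ such that*
$$\|P^l-L_lg\|_2\to0\quad\text{and}\quad g_{P^l}\rightharpoonup g\qquad\text{as }\min_jl_j\to\infty.$$
*If $g\in\Theta$, then $P^l=L_lg$ and $\theta_{P^l}=g$.*

**Proof.** Put
$$g^*(w_1,\dots,w_m,a_{m+1},t)=\sum_{a_1,\dots,a_m}\ \prod_{j\le m}N^{-1}(w_j,a_j)\,g(a,t).$$
For $\varepsilon$ small in terms of $\eta$, we have $g^*\in\mathcal G_{\eta/2}$. The bounds hold because $N^{-1}$ is near the identity, and the linear constraints hold because its rows and columns sum to one. Taking ratios of successive margins, write
$$g^*=\prod_{j=1}^{m+1}R_j(t_j;w_1,\dots,w_j,h_{j-1}),\qquad w_{m+1}=a_{m+1}.$$
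Here $R_1$ is a density in $(t_1,w_1)$, the other $R_j$ are densities in $t_j$, and all are uniformly bounded away from zero and infinity.

Let $d_j$ be the $l_j$-th digit of $t_j$ in base $k$. Let $\bar R_j$ be the average of $R_j$ over the $k$ values of this digit, with the other arguments fixed. Define $P^l$ by the factors
$$f_j^l=kN(d_j,x)\,\bar R_j(t_j;d_1,\dots,d_j,h_{j-1})\quad(j\le m),$$
$$f^l_{m+1}=R_{m+1}(y;d_1,\dots,d_m,x,h_m).$$
They are correctly normalized, since $k\int_{\{d_j=w\}}\bar R_j\,dt_j=\int R_j\,dt_j$ for fixed $w_1,\dots,w_j$. They are also uniformly bounded away from zero and infinity. The propensity score $e_j^l(x|h_j)$ is proportional to $\prod_{i\le j}N(d_i,x)$, which does not involve $g$. Set
$$L_lg(x,t)=k^m\prod_{j\le m}N(d_j,x)\ g^*(d_1,\dots,d_m,x,t).$$
These operators are uniformly bounded.

By continuity of translation, $\bar R_j\to R_j$ in $L^2$ for each fixed $w$. This proves the first limit. It also shows that $g_{P^l}$ differs by $o(1)$ in $L^2$ from
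$$k^m\prod_{j\le m}N(d_j,a_j)\,g^*(d_1,\dots,d_m,a_{m+1},t).$$
By (F2), this converges weakly to $\sum_w\prod_jN(w_j,a_j)g^*(w,a_{m+1},t)=g$.

If $g\in\Theta$, then $\bar R_j=R_j$. The last assertion follows because the digits are independent and uniform under Lebesgue measure. ∎

The next lemma applies a linear correction to each argument of an estimator. For kernels of fixed order, this is the familiar construction of weighted U-statistics (e.g., Mao [9]). We need a bound that is uniform in the order.

**Lemma 2.** *Let $M$ be a bounded linear operator on the $L^2$ space of one observation. There is an integer $C$, depending only on $\eta$ and a bound for $\|M\|$, with the following property. For every square integrable function $h$ of $n$ observations, there is a function $\hat h$ of $Cn$ observations such that*
$$\|\hat h-\psi\|_P\le2\|h-\psi\|_Q$$
*for all constants $\psi$ and all $P,Q\in\mathcal M_\eta$ with $\|MP-Q\|_2^2\le1/(Cn)$.*

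**Proof.** Let $\bar\phi$ be the uniform average of $\phi$, and put $K\phi=M^*(\phi-\bar\phi)+\bar\phi$. Then $K1=1$. If $E_Q\phi=0$, then $E_PK\phi=\langle MP-Q,\phi-\bar\phi\rangle$. Hence, for such $\phi$,
$$|E_PK\phi|\le\delta\|\phi\|_Q,\qquad \operatorname{var}_P(K\phi)\le B\|\phi\|_Q^2, \tag{6}$$
where $\delta^2=\|MP-Q\|_2^2/\eta$ and $B=\|M\|^2/\eta^2$.

We may assume that $h$ is symmetric. Let $\hat h$ be the U-statistic with kernel $K^{\otimes n}h$ on $Cn$ observations. It does not depend on $P$, $Q$ or $\psi$. Let $h_0,\dots,h_n$ be the Hoeffding components [5] of $h-\psi$ under $Q$. Since $K1=1$,
$$\|h-\psi\|_Q^2=\sum_j\binom nj\|h_j\|_Q^2,\qquad \hat h-\psi=\sum_j\binom njV_j,$$
where $V_j$ is the U-statistic with kernel $K^{\otimes j}h_j$.

In each argument, split $K$ into its mean under $P$ and its centred part. This gives the Hoeffding decomposition of $V_j$ under $P$. Norms of tensor products of Hilbert space operators multiply, so (6) yields
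$$\|V_j\|_P^2\le\sum_{i=0}^j\binom ji^2\binom{Cn}i^{-1}B^i\delta^{2(j-i)}\|h_j\|_Q^2 .$$
Moreover,
$$\binom nj\binom ji\binom{Cn}i^{-1}=\binom ni\binom{Cn}i^{-1}\binom{n-i}{j-i}\le C^{-i}n^{j-i}.$$
It follows that $\binom nj^2\|V_j\|_P^2\le\rho^j\binom nj\|h_j\|_Q^2$, where $\rho=B/C+n\delta^2$. If $C\ge\frac43(B+1/\eta)$, then $\rho\le3/4$. The triangle and Cauchy–Schwarz inequalities give the factor $(1-\rho)^{-1/2}\le2$. ∎

We next write the usual augmented weighting [16, 21, 23] as an operator. Put $r_j=e_j(a_j|h_j)/e_j(a_{j+1}|h_j)$, and define $\tilde r_j$ likewise. Let $\omega_0=1$, $\omega_j=\tilde r_1\cdots\tilde r_j$ and $\tilde\Gamma_{m+1}=\Gamma_{m+1}=1$. Define
$$AP=\sum_{j=1}^{m+1}\omega_{j-1}p_j(h_j,a_j)\tilde\Gamma_j-\sum_{j=1}^m\omega_jp_j(h_j,a_{j+1})\tilde\Gamma_j .$$
The operator $A$ is linear in $P$, and is bounded on $L^2$ uniformly over working models at level $\eta$.

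We have $p_{j+1}(h_{j+1},a_{j+1})\Gamma_{j+1}=p_j(h_j,a_{j+1})\Gamma_j$. Thus, if every $\tilde\Gamma_j$ is replaced by $\Gamma_j$, the sums telescope to $g_P$. Collecting the coefficient of each $\tilde\Gamma_j$ gives
$$AP-g_P=\sum_{j=1}^m\omega_{j-1}\,p_j(h_j,a_{j+1})\,(r_j-\tilde r_j)(\tilde\Gamma_j-\Gamma_j). \tag{7}$$

**Lemma 3.** *Suppose that Theorem 3(iii) holds. For every $\eta$ there are $\eta'$ and $C$, independent of $\Psi$, with the following property. For all $n$, all $r>R_n^m(\eta')$ and all working models at level $\eta$, some estimator based on $Cn$ observations satisfies*
$$\|\hat\Psi-F(AP)\|_P\le2r$$
*for every $P\in\mathcal M_\eta$ with $AP\in\mathcal G_\eta$.*

**Proof.** Take $\eta'\le\eta$ from Lemma 1, and let $l=(s,\dots,s)$ with $s\to\infty$. Choose $h_l$ with error at most $r$ on the distributions in $\mathcal M_{\eta'}$ whose propensity scores are $e^l$. Apply Lemma 2 at level $\eta'$, with $M=L_lA$, to obtain $\hat h_l$.

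Fix $P$ as in the statement, and let $Q_l$ be the distribution that Lemma 1 associates with $g=AP$. Then $\|L_lAP-Q_l\|_2\to0$ and $\Psi(Q_l)\to F(AP)$. Hence
$$\limsup_s\|\hat h_l-F(AP)\|_P\le2r.$$
If there is any such $P$, this bounds the sequence $\hat h_l$ in $L^2$. Take a weak subsequential limit. By weak lower semicontinuity of the norm, it has the required bound at every such $P$. ∎

### Proof of Theorem 3

Clearly (i) implies (ii).

*(ii) implies (iii).* Fix $\eta$. The densities $g_P$, $P\in\mathcal M_\eta$, lie in one set $\mathcal G_{\eta_1}$, to which we apply Lemma 1. For $g=g_P$, the factors in its proof are
$$R_j=\sum_xN^{-1}(w_j,x)f_j(t_j;x,h_{j-1})\quad(j\le m),\qquad R_{m+1}=f_{m+1}.$$
Define the intermediate distributions
$$P^{l,j}=f_1^l\cdots f_j^l\,f_{j+1}\cdots f_{m+1}\qquad(j=0,\dots,m).$$
They run from $P^{l,0}=P$ to $P^{l,m}=P^l$, and all lie in one set $\mathcal M_{\eta'}$. The distribution $P^{l,j}$ depends on $l$ only through $l_1,\dots,l_j$.

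For $j\ge1$, the distributions $P^{l,j-1}$ and $P^{l,j}$ have the same $e_1,\dots,e_{j-1}$ and the same $\Gamma_j,\dots,\Gamma_m$. Also, by (F2) and $\bar R_j\to R_j$,
$$P^{l,j}\rightharpoonup P^{l,j-1}\quad\text{as }l_j\to\infty,\text{ with }l_1,\dots,l_{j-1}\text{ fixed}.$$

Given $\gamma>0$, choose $n$ such that $R_n^s(\eta')<\gamma$ for all $s$. Take the functions of $P^{l,j-1}$ as working models, and choose an estimator with error below $\gamma$ for pattern $j-1$. This estimator does not depend on $l_j$. By (F1), its expectation under $P^{l,j}$ converges to its expectation under $P^{l,j-1}$. Therefore, for all large $l_j$,
$$|\Psi(P^{l,j})-\Psi(P^{l,j-1})|\le3\gamma. \tag{8}$$

Now take a finite subset of $\mathcal M_\eta$. Choose $l_1,\dots,l_m$ successively, so that (8) holds for every member and every $j$. All the resulting $P^l$ have the same propensity scores. Hence a single estimator $h_l$, bounded by $\sup_{\mathcal M_{\eta'}}|\Psi|$, has error below $\gamma$ at all of them.

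We may also take the $l_j$ so large that replacing $P^l$ by $L_lg_P$ changes the integral of $h_l$ by at most $\gamma$. Then $H=(L_l^*)^{\otimes n}h_l$ satisfies
$$|\Psi(P)-\langle H,g_P^{\otimes n}\rangle|\le(3m+2)\gamma \tag{9}$$
on the finite subset.

The function $H$ lies in an $L^2$ ball whose radius does not depend on the subset. For each $P$, condition (9) is weakly closed in $H$. By weak compactness of the ball, one $H$ satisfies (9) for all $P\in\mathcal M_\eta$. Since $\gamma$ is arbitrary, (F1) shows that $\Psi$ is a uniformly weakly continuous function of $g_P$ on $\mathcal M_\eta$.

Consequently, $\Psi$ extends continuously to the weak closure of $\{g_P:P\in\mathcal M_\eta\}$. These extensions are consistent as $\eta$ decreases. By Lemma 1, each $\mathcal G_\eta$ is contained in one of the closures. This proves (iii) and the uniqueness of $F$.

*(iii) implies (i) and (4).* Choose $\eta_1\le\eta$ with $g_P\in\mathcal G_{\eta_1}$ for all $P\in\mathcal M_\eta$. If one working model is correct in each block, then $AP=g_P$ by (7). Lemma 3 at level $\eta_1$ gives (4).

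For (i), take an orthonormal basis $(\phi_i)$. The norm given by $\|g\|_w^2=\sum_i2^{-i}\langle g,\phi_i\rangle^2$ metrizes the weak topology on $\mathcal G_{\eta_1}$. Estimate $\langle g_P,\phi_i\rangle$ by the sample mean of $A^*\phi_i$. The mean squared error in $\|\cdot\|_w$ is $O(1/n)$, uniformly in $P$ and the working models. Project onto the compact convex set $\mathcal G_{\eta_1}$ in this norm, and apply the bounded, uniformly continuous function $F$. The resulting estimator is uniformly consistent. ∎

### Proof of Theorem 4

*Sufficiency.* By (7), the function $\Delta=AP-g_P$ vanishes on $\{a_1=a_2\}$ and sums to zero over $y$. It also satisfies
$$\|\Delta\|_1\le C\|e-\tilde e\|_2\|\mu-\tilde\mu\|_2,\qquad \|\Delta\|_\infty\le C\delta_0 .$$
For small $\delta_0$, both $AP$ and $g_P$ thus lie in a fixed $\mathcal G_{\eta_1}$. By Lemma 3 and (c), $F(AP)$ is estimable with error $O(n^{-1/2})$. Condition (b) bounds $|F(AP)-\Psi(P)|$, which gives (5).

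*Necessity.* When either working model is correct, (5) gives the error $O(n^{-1/2})$. This proves (c), and also (a) by Theorem 3.

For (b), put $\Delta=g'-g$. The sum of $\Delta$ over $y$ does not depend on $a_2$ and vanishes for $a_2=a_1$, so it is zero. By subdividing the segment from $g$ to $g'$, we may assume that $\|\Delta\|_\infty$ is smaller than any prescribed constant. Put $u(t)=\max_{a,y}|\Delta(a,t,y)|^{1/2}$, so that $\|u\|_2^2\le\|\Delta\|_1$.

Let $P=P^l\in\mathcal M_{\eta'}$ be associated with $g$ by Lemma 1, with factors $f(t;x)$ and $\mu(y|x,t)$. Identify the $s$-th digit of $t$ in base $2k$ with a pair $(d,\sigma)\in D_X\times\{-1,1\}$. Define $P_s$ by the factors
$$f_s=\frac{f+\sigma u(t)1\{x=d\}}{z_s},\qquad \mu_s=\mu+\frac{k\sigma\,\Delta(d,x,t,y)}{u(t)} .$$
Here $0/0=0$, and $z_s$ is the normalizing constant, which tends to one by (F2). For small $\|\Delta\|_\infty$, we have $P_s\in\mathcal M_{\eta'/2}$, $|e_s-e|\le Cu$ and $|\mu_s-\mu|\le ku$.

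Expand $f_s(t;a_1)\mu_s(y|a_2,t)$ and apply (F2). The terms linear in $\sigma$ vanish in the limit, and the product term converges to $\Delta$. Thus
$$g_{P_s}\rightharpoonup g_P+\Delta .$$
Restriction to $\{a_1=a_2\}$ gives $P_s\rightharpoonup P$.

Apply (5) at level $\eta'/2$, with the functions of $P$ as working models. For small $\|\Delta\|_\infty$, the bound applies at $P$ and at every $P_s$. By (F1), the expectations of the estimator converge as $s\to\infty$. Hence
$$|F(g_P+\Delta)-F(g_P)|\le C\bigl(n^{-1/2}+\|\Delta\|_1\bigr),$$
with $C$ independent of $l$. Let $n\to\infty$ and then $l\to\infty$. Since $g_{P^l}\rightharpoonup g$, condition (b) follows from (a). ∎

### Proof of Corollary 1

(I) Replacing $t_j$ by $st_j\bmod1$ in $P$ makes the same replacement in $g_P$. By the Riemann–Lebesgue lemma, the result converges weakly to $\theta_P$ as $s\to\infty$. If $\Psi$ is multiply robust, Theorem 3 therefore gives $\Psi(P)=F(\theta_P)$. The converse follows from Theorem 3, since $g\mapsto\int g\,dh_m$ is weakly continuous.

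(II) Suppose that $F$ is locally Lipschitz. The array $\int AP\,dh_m$ is the expectation of a bounded function of one observation. By (7) and the Cauchy–Schwarz inequality, the corresponding sample mean estimates $\theta_P$ with the stated error. Project it onto a compact convex set $\Theta\cap\mathcal G_{\eta_1}$ containing all the $\theta_P$, and apply $F$.

Conversely, the error bound implies multiple robustness, so $\Psi=F(\theta_P)$ by (I). It also gives $R_n^m=O(n^{-1/2})$ at every level. For distinct $\theta,\theta'\in\Theta\cap\mathcal G_\eta$, take $P=L_l\theta$ and $P'=L_l\theta'$ from Lemma 1. They have the same propensity scores, and their $\chi^2$ divergence is at most $C\|\theta-\theta'\|_2^2$. For any estimator,
$$|F(\theta')-F(\theta)|\le\|\hat\Psi-F(\theta')\|_{P'}+(1+\chi^2)^{n/2}\|\hat\Psi-F(\theta)\|_P .$$
Take $n=\lceil\|\theta-\theta'\|_2^{-2}\rceil$ and an estimator with error $O(n^{-1/2})$. This gives the Lipschitz bound. ∎

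### Proof of Theorem 5

Write $e_x=\operatorname{pr}(x|T)$, $\mu_x=\operatorname{pr}(\cdot|x,T)$ and $\mu_xc=\sum_y\mu_x(y)c(y)$. By the delta method, the influence function of $F(\hat\theta_T)$ is, up to a constant depending only on $\theta$,
$$\sum_{x'}\frac{e_{x'}}{e_X}\{c_{x'X}(Y)-\mu_Xc_{x'X}\}+\sum_x\mu_xc_{Xx}.$$
Its variance is $E\{v(e,\mu)\}$ minus a function of $\theta$, where
$$v(e,\mu)=\sum_x\frac1{e_x}\operatorname{var}_{\mu_x}\Bigl(\sum_{x'}e_{x'}c_{x'x}\Bigr)+\sum_{x'}e_{x'}\Bigl(\sum_x\mu_xc_{x'x}\Bigr)^2 .$$
The function $v$ is convex in $e$, since a nonnegative quadratic form divided by a positive linear form is convex. It is quadratic in $\mu$. For directions $\delta_0,\delta_1$ that sum to zero over $y$, its quadratic part is $e_0e_1(\alpha^2-\beta_\tau^2)$, where $\tau=e_0/e_1$ and
$$\alpha=\delta_1(c_{11}-c_{01})-\delta_0(c_{00}-c_{10}),$$
$$\beta_\tau=\delta_1(c_{11}+\tau c_{01})-\delta_0(c_{00}+c_{10}/\tau).$$
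We first show that the regression rule is equivalent to
$$\alpha^2\le\beta_\tau^2\quad\text{for all }\delta_0,\delta_1\text{ and all }\tau>0. \tag{10}$$

Suppose that (10) holds and $T\rightsquigarrow U$. Passing from $T$ to $(T,U)$ keeps $e$ fixed and spreads $\mu$ around its conditional mean. Passing from $(T,U)$ to $U$ keeps $\mu$ fixed and averages $e$. By Jensen's inequality, neither step increases the variance.

Conversely, fix $\tau$ and $\delta_0,\delta_1$. Let $\theta_0$ be the table of a single stratum with $e_0/e_1=\tau$ and uniform responses. For small $s>0$, the array $(\theta-s\theta_0)/(1-s)$ lies in $\Theta$. It is therefore the table of a distribution with two strata, given by (3). Mixing these gives a variable $Z$ with three levels and table $\theta$.

Let $V$ be a fair sign independent of $(Z,X)$. In the distinguished stratum only, replace $\mu_x$ by $\mu_x+sV\delta_x$. The variance for $\{Z,V\}$ minus that for $\{Z\}$ is then a positive multiple of $\alpha^2-\beta_\tau^2$. Thus (10) is necessary.

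If (a) fails, then for some direction $\beta_\tau$ is unbounded in $\tau$, so the difference can also be negative. This proves the last assertion of the theorem, once (10) is shown to be equivalent to the union of (a), (b) and (c).

Each of (a), (b) and (c) gives (10) by substitution. Suppose that (10) holds and (a) fails. For each $\tau$, the linear form $\alpha$ vanishes on the kernel of $\beta_\tau$, so $\alpha=b\beta_\tau$ for some $b=b(\tau)$. That is,
$$(1-b)c_{11}\equiv(1+b\tau)c_{01},\qquad(1-b)c_{00}\equiv(1+b/\tau)c_{10}.$$
Since (a) fails, $b\ne1$.

If $c_{10}\equiv0$, then $c_{00}\equiv0$ and $c_{11}\equiv\kappa c_{01}$. Condition (10) becomes $|\kappa-1|\le|\kappa+\tau|$ for all $\tau>0$, which gives $\kappa\ge1/2$. This is (b), and the case $c_{01}\equiv0$ is symmetric.

Otherwise, $c_{11}\equiv\kappa_1c_{01}$ and $c_{00}\equiv\kappa_0c_{10}$ for unique numbers $\kappa_1,\kappa_0$, and
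$$\kappa_1-1=\frac{b(1+\tau)}{1-b}=\tau(\kappa_0-1)\qquad\text{for all }\tau>0.$$
Hence $\kappa_0=\kappa_1=1$, which is (c). ∎
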